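# Minimax Theory for Network Formation with Approximately Extreme-Value Taste Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The many-player limit in Menzel (2021) does not depend on the distribution $G$ of the taste shocks. His distribution theory controls the resulting error through the condition $h''(z)=o(e^{-z/2})$, where $h$ maps Gumbel quantiles to quantiles of $G$. We ask how far this condition can be relaxed, by any estimator, when $G$ is unknown and the target is a ratio of payoff parameters. In a two-type benchmark without strategic effects, the envelope $|h''/h'|\le Ke^{-\gamma z}$ permits root-$n$ estimation if and only if $\gamma\ge1/2$. For $\gamma<1/2$ the minimax rate is $n^{-\gamma+o(1)}$. A closed-form estimator attains these rates. The uncorrected approximation, in contrast, can have a bias of order close to $n^{-1/4}$ under Menzel's condition. For the envelope $Kz^{-a}$, the benchmark minimax rate is exactly $(\log n)^{-2a-3}$. This gives $(\log n)^{-5}$ for a class containing the normal distribution. The logarithmic lower bound extends to strategic specifications with one binary and one bounded integer regressor, under any selection rule that depends only on types and on which links are mutually acceptable. The least favorable distributions come from circle maps with equal displacement distributions and different rotation numbers.

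**JEL Classification:** C13, C14, C31, D85
**Keywords:** Network Formation, Extreme-Value Approximation, Minimax Rates, Rotation Number

## 1. Introduction

We study how precisely link preferences can be learned from one large sparse network when the distribution of taste shocks is unknown. In the model of Menzel (2021), an agent accepts a link only if it beats the best of about $\sqrt n$ outside draws. Decisions therefore depend on the upper tail of the shocks, and extreme-value theory turns link probabilities into Logit expressions. One attraction of this limit is that the researcher need not specify the shock distribution $G$.

Inference, however, depends on how quickly the tail of $G$ approaches the Gumbel shape. Let $\Lambda(z)=\exp(-e^{-z})$ and $h=G^{-1}\circ\Lambda$. Assumption 2.4(ii) of Menzel (2021) requires $h''(\log n)=o(n^{-1/2})$, which excludes normal shocks. The assumption is introduced to control one particular approximation. It could be that a better procedure learns the tail from the network and needs no such condition.

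### Contribution

We show that no procedure can do so, and we quantify the cost of a slowly converging tail. The target is a ratio of payoff parameters, which is free of scale normalizations. In a benchmark with two types and no strategic effects, the minimax rates are as follows.

| Bound on $\lvert h''(z)/h'(z)\rvert$ | Members for large $K$ | Minimax rate |
|---|---|---|
| $Ke^{-\gamma z}$, $1/2\le\gamma\le1$ | Gumbel, exponential, logistic | $n^{-1/2}$ |
| $Ke^{-\gamma z}$, $0<\gamma<1/2$ | $h(z)=z-e^{-\gamma z}$ | $n^{-\gamma+o(1)}$ |
| $Kz^{-a}$, $a>0$ | normal ($a=1$), Gamma ($a=2$) | $(\log n)^{-2a-3}$ |

The exponent $1/2$ in Menzel's condition therefore cannot be lowered in any model that nests the benchmark. We also prove the lower bound in the last row directly for a family of strategic specifications. It covers, for example, the value of a common neighbor relative to a homophily effect.

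The exponent $1/2$ is not sufficient for the uncorrected approximation. Links are decided near $z=\frac12\log n$, where the condition gives an error of only $o(n^{-1/4})$. We give an example in which this error dominates sampling noise, so that expansion (2.2) of Menzel (2021) fails. Root-$n$ estimation remains possible in the benchmark because payoff shifts commute. This yields a moment in which the first-order tail error cancels.

The main work is to show that the second-order error cannot be removed. A payoff acts on the quantiles of the shock distribution as a map of the line. When the tail has a small periodic ripple, the payoff ratio is the rotation number of that map. The network essentially reveals only the distribution of the map's displacement, and this does not determine the rotation number.

The upper bounds are proved for the benchmark only. The lower bounds are minimax statements, so the least favorable distributions vary with $n$. They do not apply when $G$ is known.

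### Literature

The closest work is Menzel (2021), which builds on the extreme-value limits in Menzel (2015, 2026). Leung and Moon (2026) prove a central limit theorem in a different sparse model under subcritical interactions. Gao (2020), Candelaria (2020), and Gao, Li and Xu (2023) study identification or estimation of dyadic models with unknown shock distributions. Gao and Li (2026) construct distribution-free confidence sets for a strategic model. We know of no earlier minimax analysis of payoff estimation under extreme-value network asymptotics.

The slow convergence of normal extremes is classical (Hall, 1979). Hall and Welsh (1984) and Drees (1998) derive optimal rates for tail indices under second-order envelopes, with the extremes observed directly. The squared-error phenomenon and its $n^{-1/4}$ threshold are familiar from functional estimation; see Bickel and Ritov (1988) and Balakrishnan, Kennedy and Wasserman (2023). Our closed-form estimator is a one-step correction in that tradition. The lower bounds use the conjugacy theorem of Arnold (1961), which we reprove in the form needed by the iteration of Moser (1966). They also use moment matching for Poisson-type mixtures, as in Wu and Yang (2016).

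Section 2 describes the model. Section 3 studies what degrees reveal about the tail, and Section 4 constructs tails that the network cannot distinguish. Section 5 gives the main results, and Section 6 concludes. The proofs are in the appendices.

## 2. Setup

### 2.1. Structural Model

There are $n$ agents with i.i.d. types $x_i$. The shocks $\varepsilon_{ij}$ and $\varepsilon_{i0,k}$ are i.i.d. with c.d.f. $G$ and independent of types. As in Menzel (2021), agent $i$ *accepts* $j$ when
$$U^*_{ij}+\sigma_n\varepsilon_{ij}\ \ge\ \max_{k\le J}\sigma_n\varepsilon_{i0,k}.$$
Here $J$ is the integer nearest to $\sqrt n$, and $\sigma_n=G'(b_n)/(1-G(b_n))$ with $b_n=G^{-1}(1-n^{-1/2})$.

**Assumption 2.1 (Index Payoffs).** The systematic payoff is $U^*_{ij}=\theta_1q_{1,ij}+\theta_2q_{2,ij}$ with $\theta\in\Theta=[1/2,2]^2$. The regressors are known functions of the types and the network. The first takes values in $\{0,1\}$, and the second in a fixed finite set of integers.

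For instance, $q_{1,ij}$ may indicate a common neighbor and $q_{2,ij}$ a common type. The researcher observes all types and links, and the target is
$$\beta=\theta_1/\theta_2 .$$
A lower bound for $\beta$ is also a lower bound for $\theta$.

**Example 2.1 (Benchmark).** The types $x\in\{1,2\}$ are equally likely and $U^*_{ij}=\theta_{x_i}$.

### 2.2. Solution Concept

A network is pairwise stable if its links are exactly the pairs who accept each other at that network. In the benchmark there is exactly one such network.

In general, define the *agreement table* as follows. For each pair $ij$ and each pair of regressor values $(q,q')$, it records whether it is true both that $i$ accepts $j$ at $q$ and that $j$ accepts $i$ at $q'$. The table and the types determine the set of pairwise stable networks.

**Assumption 2.2 (Ordinal Selection).** The observed network is generated from the types and the agreement table by a possibly randomized rule that does not depend on $(\theta,G)$.

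Examples are a uniformly drawn stable network, a stable network with the most links, and best-response adjustment in random order. If no stable network exists, the rule may return any network.

### 2.3. Tail Classes

Fix $K>0$. Among distributions with $h\in C^2(\mathbb R)$ and $h'>0$, define
$$\mathcal G_E(\gamma)=\{G:\ |h''(z)|\le Ke^{-\gamma z}h'(z)\ \text{ for } z\ge1\},\qquad 0<\gamma\le1,$$
$$\mathcal G_P(a)=\{G:\ |h''(z)|\le Kz^{-a}h'(z)\ \text{ for } z\ge1\},\qquad a>0 .$$
If $h''(z)=o(e^{-z/2})$ and $h'$ has a positive limit, then $G\in\mathcal G_E(1/2)$ for some $K$. For normal shocks, $h''/h'\sim-1/(2z)$.

We call a rate $r_n$ *attainable* on a class $\mathcal G$ if some estimator satisfies $\hat\beta-\beta=O_P(r_n)$ uniformly on $\Theta\times\mathcal G$. We call it a *lower bound* if, for some $c>0$,
$$\liminf_n\ \inf_{\hat\beta}\ \sup_{\Theta\times\mathcal G}\ \mathbb P\big(|\hat\beta-\beta|\ge c\,r_n\big)\ge1/4 .$$
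A rate with both properties is the *minimax rate*. Throughout, $n$ is large. The constants $c,C>0$ may change between lines and are uniform over the class.

## 3. Node Weights and Degrees

### 3.1. Sampling Representation

Write each shock as $h$ of a standard Gumbel variable. Then $\max_k\varepsilon_{i0,k}=h(\log J+Z_i)$, where the $Z_i$ are i.i.d. standard Gumbel. Put
$$H(z)=\frac{h(\log J+z)-h(\log J)}{h'(\log J)},\qquad \vartheta=\frac{\theta}{\sigma_nh'(\log J)} .$$
Differentiating $G\circ h=\Lambda$ gives $\sigma_nh'(\log J)=1+O(n^{-1/2})$. Hence $\vartheta=\theta+O(n^{-1/2})$, and $\vartheta_1/\vartheta_2=\beta$.

Given $Z_i$, the decisions of agent $i$ are independent across partners. At the normalized payoff $u$, each is an acceptance with probability exactly
$$1-e^{-V/J},\qquad V=e^{-\varphi_u(Z_i)},\qquad \varphi_u(z)=H^{-1}(H(z)-u).\tag{3.1}$$
We call $V$ the agent's *weight*. Outside the range of $H$, its inverse is read as $\pm\infty$.

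The rest of this section concerns the benchmark, where $V_i$ denotes the weight at $u=\vartheta_{x_i}$. Here and in all upper bounds, we replace $H$ on $(-\infty,-2\log\log n]$ by its tangent line at the endpoint. Appendix A shows that this changes the law of the data by $o(1)$ in total variation. Define
$$\mu=\mathbb EV_i,\qquad \mu_x=\mathbb E[V_i\mid x_i=x],\qquad M_x(s)=\mathbb E[e^{-sV_i}\mid x_i=x].$$
With $d_i$ the degree of $i$, their sample versions are
$$\hat\mu=\Big(\frac1n\sum_id_i\Big)^{1/2},\qquad \hat\mu_x=\frac2{n\hat\mu}\sum_{i:x_i=x}d_i,\qquad \hat M_x(s)=\frac2n\sum_{i:x_i=x}\Big(1-\frac s{\hat\mu}\Big)^{d_i}.$$

**Lemma 3.1 (Degrees).** *In the benchmark, uniformly over $\Theta$ and any one of the tail classes, $1\le\mu\le C$ and*
$$|\hat\mu-\mu|+|\hat\mu_x-\mu_x|+\sup_{s\in\mathbb C:\,|s-\mu|\le\mu-1/3}|\hat M_x(s)-M_x(s)|=O_P(n^{-1/2}).$$

### 3.2. Commuting Shifts

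Let $\Phi_x(z)=H^{-1}(H(z)+\vartheta_x)$. The weights of type $x$ have survival function
$$S_x(v)=\Lambda(\Phi_x(z)),\qquad v=e^{-z}.\tag{3.2}$$

The same change of variable $H$ turns both $\Phi_1$ and $\Phi_2$ into translations. To exploit this, take a probability density $k$ and numbers $t_1,t_2>0$, and set
$$w_1(y)=\int_0^{t_2}k(y-s)\,ds,\qquad w_2(y)=\int_0^{t_1}k(y-s)\,ds .$$
Then $\int w_1=t_2$ and $\int w_2=t_1$. For any $C^1$ function $g$,
$$\int w_1(y)\,[g(y+t_1)-g(y)]\,dy=\int w_2(y)\,[g(y+t_2)-g(y)]\,dy,\tag{3.3}$$
provided $g'$ is bounded or $k$ has compact support. Indeed, both sides equal $\int k(y)\int_0^{t_1}\!\int_0^{t_2}g'(y+s+s')\,ds\,ds'\,dy$.

Identity (3.3) cancels the first-order tail error. Applying it at weights of order $\log n$ shrinks the second-order error by a further factor $(\log n)^{-3}$.

**Lemma 3.2 (Stability).** *Consider two benchmark models in $\Theta\times\mathcal G_P(a)$, and mark the second by tildes. Suppose that $|M_x(s)-\tilde M_x(s)|\le n^{-1/4}$ for $x=1,2$ and all complex $s$ with $|s-1|\le1/2$. Then $|\beta-\tilde\beta|\le C(\log n)^{-2a-3}$.*

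## 4. Indistinguishable Tails

### 4.1. Rotation Numbers

Consider the circle maps $z\mapsto z-\alpha+A\sin(2\pi\nu z)$ for $\nu=1,2$. Their displacements have the same distribution when $z$ is uniform. Their rotation numbers can nevertheless differ at order $A^2$.

**Lemma 4.1 (Two Conjugacies).** *For every sufficiently small $\omega>0$ there exist*

- *numbers $\rho_1,\rho_2\in[1/5,1/4]$ with $\rho_2-\rho_1=\omega^2$,*
- *numbers $A\in(0,C\omega]$ and $\alpha\in(0,1)$, and*
- *smooth, mean-zero, 1-periodic functions $p_1,p_2$ with $\|p_\nu^{(j)}\|_\infty\le C_j\omega$ for all $j\ge0$,*

*such that*
$$p_\nu(y-\rho_\nu)-p_\nu(y)-\rho_\nu=-\alpha+A\sin\big(2\pi\nu(y+p_\nu(y))\big),\qquad\nu=1,2.\tag{4.1}$$

### 4.2. Least Favorable Pairs

Take a large even integer $m$ and define
$$\psi_\nu(y)=y+\frac{p_\nu(my)}m,\qquad\beta_\nu=\frac32+\frac{\rho_\nu}m,\qquad\tau=\beta_2-\beta_1=\frac{\omega^2}m .$$
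Model $\nu$ is given by
$$h(\log J+z)=\psi_\nu^{-1}(z),\qquad\theta=\sigma_n\cdot(\beta_\nu,1).\tag{4.2}$$
As $\omega\to0$ we have $h'\to1$ uniformly, so $\sigma_n\to1$ and $\theta\in\Theta$. Moreover,
$$|h''/h'|=|\psi_\nu''|/(\psi_\nu')^2\le Cm\omega .$$

At regressor value $q$, the map in (3.1) is $z\mapsto\psi_\nu(\psi_\nu^{-1}(z)-q_1\beta_\nu-q_2)$. By (4.1), the weight is therefore
$$V=e^{-Z_i}c_q(\nu mZ_i),\qquad c_q(s)=\exp\Big\{q_2+q_1\Big(\frac32+\frac{\alpha-A\sin2\pi s}m\Big)\Big\}.\tag{4.3}$$
The two models have different payoff ratios, yet their weights differ only in the frequency of a fast oscillation. To place them in a tail class, the ripple must be switched off far enough out in the tail.

**Lemma 4.2 (Power Envelopes).** *Let Assumptions 2.1 and 2.2 hold and let $a>0$. There are two sequences in $\Theta\times\mathcal G_P(a)$ whose values of $\beta$ differ by at least $c(\log n)^{-2a-3}$, and whose data distributions have total variation distance $o(1)$.*

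An exponential envelope forces the ripple to end in a region where many agents still have links. We hide the transition by matching moments.

**Lemma 4.3 (Exponential Envelopes).** *In the benchmark, let $0<\gamma<1/2$ and $\eta>0$. There are two sequences in $\Theta\times\mathcal G_E(\gamma)$ whose values of $\beta$ differ by at least $cn^{-\gamma-7\eta}$, and whose data distributions have total variation distance $o(1)$.*

## 5. Asymptotic Results

We begin with the uncorrected approximation. In the benchmark, the limiting average degree is $d_0=(e^{\theta_1}+e^{\theta_2})^2/4$.

**Proposition 5.1.** *In the benchmark, let $h(z)=z-e^{-\gamma z}$ with $1/2<\gamma<1$, so that $h''(\log n)=o(n^{-1/2})$. Then*
$$n^{\gamma/2}\Big(\frac1n\sum_id_i-d_0\Big)$$
*converges in probability to a strictly negative constant. In particular, the error is not $O_P(n^{-1/2})$.*

The discrepancy with Menzel (2021) traces to the proof of his Lemma 4.1. There a remainder $o(e^{-b_J/2})$, with $b_J=G^{-1}(1-1/J)$, is counted as $o(J^{-1})$. In our example $e^{-b_J/2}$ is of order $J^{-1/2}$.

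To correct the bias, let $t_x=\log\hat\mu_x$, let $x'$ denote the other type, and define
$$\hat I_x=e^{t_x}\int_1^{e^{t_{x'}}}\Big[\frac{s\,\big(1-\hat M_x(s-e^{-t_x})\big)}{s-e^{-t_x}}-1\Big]ds,\qquad
\hat\beta=\frac{t_1}{t_2}+\frac{\hat I_1-\hat I_2}{t_2^2}.\tag{5.1}$$
Set $\hat\beta=1$ if these expressions are undefined. The estimator uses only types and degrees, and requires no knowledge of $\gamma$ or $K$.

**Theorem 5.1 (Exponential Envelopes).** *Consider the benchmark with $G\in\mathcal G_E(\gamma)$.*

*(a) The estimator (5.1) satisfies $\hat\beta-\beta=O_P(n^{-1/2}+n^{-\gamma})$ uniformly.*

*(b) The rate $n^{-1/2}$ is a lower bound. If $\gamma<1/2$, then $n^{-\gamma-\eta}$ is a lower bound for every $\eta>0$.*

*Hence the root-$n$ rate is attainable if and only if $\gamma\ge1/2$.*

**Theorem 5.2 (Power Envelopes).** *Let $G\in\mathcal G_P(a)$ with $a>0$.*

*(a) For every specification and selection rule satisfying Assumptions 2.1 and 2.2, the rate $(\log n)^{-2a-3}$ is a lower bound.*

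*(b) In the benchmark this rate is attainable, so it is the minimax rate.*

Part (a) holds even if the researcher knows the selection rule and observes every pairwise stable network. The obstacle is the unknown tail and is unrelated to equilibrium multiplicity.

## 6. Conclusion

The extreme-value limit is free of the shock distribution, but the achievable precision is not. In the benchmark, the exponent in Menzel's tail condition is exactly the boundary for root-$n$ estimation of a payoff ratio, although the uncorrected approximation can fail well before that boundary. Over a class wide enough to contain normal shocks, no estimator has a polynomial rate in any of the specifications considered.

Two questions remain open. We have not determined the $n^{o(1)}$ factor for $\gamma<1/2$. Matching upper bounds under strategic interactions would also require identification conditions for the specification at hand.

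## Appendix A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

*Truncation.* Either envelope gives $H'=1+o(1)$ on $[-2\log\log n,5]$. With probability at least $1-n^{1-e}$, every $Z_i$ exceeds $-\log\log n-1$. On that event the tangent-line modification leaves all weights unchanged. After the modification, $W_i\le V_i\le C(1+W_i)$, where $W_i=e^{-Z_i}$ is standard exponential. Thus $\mu\ge1$, and each moment of $V_i$ is bounded.

*Means.* Let $\pi_i=1-e^{-V_i/J}$. Given $(x_i,V_i)$, the degree $d_i$ is binomial with parameters $n-1$ and $\pi_i\mathbb E\pi_j$. Its mean is $\mu V_i+O(n^{-1/2}(1+V_i^2))$. Hence
$$\mathbb E[d_i\mid x_i=x]=\mu\mu_x+O(n^{-1/2}),\qquad\mathbb Ed_i^2\le C .$$
By Poisson approximation, the law of $d_i$ given $x_i$ is within $O(n^{-1/2})$ in total variation of a Poisson mixture with mean $\mu V_i$. The generating function of that mixture at $1-s/\mu$ is $M_x(s)$.

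*Fluctuations.* Form one block for each agent from her type, weight and acceptance decisions. These blocks are independent. Resampling block $i$ changes only links at $i$. If $d_i'$ is the new degree, the histogram of $(x_j,d_j)$ changes by at most $C(1+d_i+d_i')$ in $\ell^1$, and so do the degree totals by type.

Apply the Efron–Stein inequality and sum over histogram cells. The normalized histogram is then within $O_P(n^{-1/2})$ of its mean in $\ell^2$, and the same holds for the normalized totals. This proves the claims for $\hat\mu$ and $\hat\mu_x$.

By Cauchy–Schwarz, the empirical generating functions have uniform error $O_P(n^{-1/2})$ on any centered disc of fixed radius less than one. The population generating functions are uniformly Lipschitz on such a disc. Replacing $\mu$ by $\hat\mu$ therefore costs another $O_P(n^{-1/2})$. ∎

### A.2. Proof of Lemma 3.2

Put $\delta=(\log n)^{-a}$ and $N=\kappa\log n$, where $\kappa>0$ is chosen in Step 1. Let $\mathcal I_j=[e^{-j}N,e^jN]$. Until Step 4 we fix a type and omit its subscript.

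On $(-\infty,5]$ we have $H'=1+o(1)$ and $|H''|\le C\delta$ almost everywhere. Since $\Phi'=H'/(H'\circ\Phi)$, it follows that for $z\le0$,
$$\Phi(z)=z+\vartheta+o(1),\qquad\Phi'=1+O(\delta),\qquad\Phi''=O(\delta).$$
Let $R(v)=-\log S(v)=e^{-\Phi(-\log v)}$. For $v\ge1$,
$$R\le v,\qquad R'=\frac Rv\Phi'\in[0,1],\qquad|R''|=\frac R{v^2}\big|(\Phi')^2-\Phi'-\Phi''\big|\le\frac{C\delta}v .$$

For $v_0\in\mathcal I_8$, define $Q(u)=R(v_0+u)-R(v_0)-R'(v_0)u$. If $v=v_0+u\ge1$, then
$$|Q(u)|\le C\delta\,\big(v\log(v/v_0)-u\big)\le C\delta u^2/N .\tag{A.1}$$
The same bounds hold for $\tilde R$ and $\tilde Q$. Set $r=\tilde R-R$.

**Step 1: a local identity.** Let $D=S-\tilde S$ on $[0,\infty)$ and $D=0$ elsewhere. Its Laplace transform is $\hat D(s)=(\tilde M(s)-M(s))/s$. This is bounded by $4$ on $\operatorname{Re}s\ge1/4$ and by $2n^{-1/4}$ on $|s-1|\le1/2$. Apply Hadamard's three-circles theorem along a finite chain of discs. For each $B>1$ this gives $\alpha_B>0$ such that $|\hat D(1+i\zeta)|\le4n^{-\alpha_B}$ for $|\zeta|\le B$.

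Let $s\in[0,1]$ and $|\zeta_0|\le1$. The Fourier transform of $e^{(1+s+i\zeta_0)u-u^2/N}$ has modulus at most $\sqrt{\pi N}\,e^{N-N(\zeta-\zeta_0)^2/4}$. Parseval's identity, applied against $e^{-v}D(v)$, gives
$$\Big|\int e^{(s+i\zeta_0)u-u^2/N}D(v_0+u)\,du\Big|\le Ce^{v_0+N}\big(n^{-\alpha_B}+e^{-N(B-1)^2/4}\big).$$
Choose $B$ with $(B-1)^2/4\ge2e^8+2$, and then $\kappa=\alpha_B/(2e^8+2)$. The right side is now at most $Ce^{-v_0-N}$.

Let $k(u)=\chi(u)e^{-u^2/N}$, where $\chi$ is one of two fixed functions:

- (i) $\chi\equiv1$;
- (ii) $\chi$ is real, even and Schwartz, with Fourier transform supported in $[-1,1]$ and equal to one near zero.

In both cases $\chi$ is an integral of $e^{i\zeta_0u}$ against a finite signed measure on $[-1,1]$. Integrate the last bound against this measure, take $s=R'(v_0)$, and multiply by $e^{R(v_0)}\le e^{v_0}$. The range $v_0+u\in[0,1]$ contributes $O(e^{-cN})$, because $R(v_0)-v_0R'(v_0)=O(\delta N)$. We obtain
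$$\int_{1-v_0}^\infty k(u)\,e^{-Q(u)}\big(1-e^{-r(v_0+u)}\big)\,du=O(e^{-cN}).\tag{A.2}$$
Equivalently, with both integrals over the same range,
$$e^{-r(v_0)}\int k(u)\,e^{-r'(v_0)u-\tilde Q(u)}du=\int k(u)\,e^{-Q(u)}du+O(e^{-cN}).\tag{A.3}$$

**Step 2: pointwise bounds.** Use kernel (i). By (A.1), the right side of (A.3) is at most $\sqrt{\pi N}(1+C\delta)$. Restrict the left integral to $|u|\le v_0-1$ and use $\cosh\ge1$. This shows that the left integral is at least $\sqrt{\pi N}(1-C\delta)$, so $r(v_0)\ge-C\delta$.

Exchanging the two models gives $|r|\le C\delta$ on $\mathcal I_8$. Since $|r''|\le C\delta/N$ there, Taylor's formula with step $\sqrt N$ gives $|r'|\le C\delta/\sqrt N$ on $\mathcal I_7$.

From now on use kernel (ii). For $v_0\in\mathcal I_7$,
$$e^{-r'(v_0)u-\tilde Q(u)}=1-r'(v_0)u+O\big(\delta N^{-1}u^2e^{u^2/(2N)}\big).$$
The same expansion, without the linear term, holds for $e^{-Q}$. Since $\chi$ is even and rapidly decreasing, both integrals in (A.3) equal $\int k+O(\delta/N)$. Also $\int k\to1$. Therefore
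$$|r|\le C\delta/N\quad\text{on }\mathcal I_7.\tag{A.4}$$

**Step 3: a smoothed bound.** Let $\bar r=r\,1_{\mathcal I_7}$ and $v_0\in\mathcal I_6$. By the expansions just given, the range $v_0+u\notin\mathcal I_7$ contributes $O(e^{-cN})$ to (A.2). On the remaining range, (A.1) and (A.4) show that the integrand is
$$k(u)\big[r(v_0+u)+O\big(\delta^2N^{-2}(1+u^2)e^{u^2/(2N)}\big)\big].$$
Hence
$$|k*\bar r|\le C\delta^2/N^2\quad\text{on }\mathcal I_6.\tag{A.5}$$

**Step 4: commutation.** Let $z_0=-\log N$. Apply (3.3) with $t=\tilde\vartheta$ and $g=H\circ\tilde H^{-1}$. For the density in (3.3), take a fixed smooth density supported in $[-1,1]$ and translate it by $\tilde H(z_0)$. At $y=\tilde H(z)$,
$$g(y+\tilde\vartheta_x)-g(y)=\vartheta_x+H(\tilde\Phi_x(z))-H(\Phi_x(z)).$$
It follows that $\vartheta_1\tilde\vartheta_2-\vartheta_2\tilde\vartheta_1=T_2-T_1$, where
$$T_x=\int w_x(\tilde H(z))\,\tilde H'(z)\,\big[H(\tilde\Phi_x(z))-H(\Phi_x(z))\big]dz .$$

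Only values $v=e^{-z}\in\mathcal I_4$ contribute. There, (A.4) gives $\tilde\Phi-\Phi=-\log(1+r/R)=-r/R+O(\delta^2N^{-4})$. Thus
$$T_x=-N^{-2}\int b\,\bar r\,dv+O(\delta^2N^{-4}),$$
where
$$b(v)=w_x(\tilde H(z))\,\tilde H'(z)\,H'(\Phi(z))\,e^{z+\Phi(z)-2z_0}.$$

On a bounded neighborhood of $z_0$, replace $\tilde H$ by its tangent line, $\tilde H'$ and $H'\circ\Phi$ by their values at $z_0$, and $\Phi(z)$ by $z+\Phi(z_0)-z_0$. Each replacement has error $O(\delta)$ in Lipschitz norm. So $b=b_0+b_1$, with both terms supported in $\mathcal I_4$ and
$$|b_0^{(j)}|\le C_jN^{-j}\ \text{ for all }j\ge0,\qquad|b_1|\le C\delta,\qquad|b_1'|\le C\delta/N .$$

The function $\chi$ has integral one, and all its higher moments vanish. Expanding $e^{-u^2/N}$ shows that the same is true of $k$, up to errors smaller than any power of $1/N$. Taylor's formula for $b_0$ and the Lipschitz bound for $b_1$ then give $\|b-k*b\|_\infty\le C\delta/N$. By (A.4) and (A.5),
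$$\int b\,\bar r=\int b\,(k*\bar r)+\int(b-k*b)\,\bar r=O(\delta^2/N).$$
Hence $T_x=O(\delta^2/N^3)$. Dividing by $\vartheta_2\tilde\vartheta_2$ completes the proof. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Lemma 4.1

Let $\mathcal D$ be the set of $\rho\in[1/5,1/4]$ with $|e^{2\pi ij\rho}-1|\ge c_0j^{-2}$ for all $j\ge1$. It has positive measure if $c_0$ is small. Fix $\rho\in\mathcal D$ and $f(z)=\sin2\pi\nu z$. For small $A$, we first solve
$$E:=p(\cdot-\rho)-p-\lambda-Af(\mathrm{id}+p)=0\tag{B.1}$$
for a real-analytic periodic function $p$ and a real constant $\lambda$.

**Existence.** Write $\|\cdot\|_s$ for the supremum norm on $|\operatorname{Im}y|<s$. Start from $p=0$, $\lambda=0$ and $s=2$, so that $\|E\|_s\le CA$.

Suppose that $\|p\|_s,\|p'\|_s\le1/4$, and put $\ell=1+p'$. Choose $\dot\lambda=O(\|E\|_s)$ so that the right side of
$$w(\cdot-\rho)-w=(\dot\lambda-E)/\ell(\cdot-\rho)$$
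has mean zero. Solving by Fourier series gives $\|w\|_{s-d}\le Cd^{-3}\|E\|_s$.

Update $(p,\lambda)$ to $(p+\ell w,\lambda+\dot\lambda)$. Since $E'=\ell(\cdot-\rho)-\ell-Af'(\mathrm{id}+p)\ell$, the new error is
$$E'w-A\big[f(\mathrm{id}+p+\ell w)-f(\mathrm{id}+p)-f'(\mathrm{id}+p)\ell w\big].$$
In the norm $\|\cdot\|_{s-2d}$, this is at most $Cd^{-6}\|E\|_s^2$. In the same norm, $p$ and $p'$ change by at most $Cd^{-4}\|E\|_s$.

Use $d=2^{-j-2}$ at step $j\ge0$. The error norms satisfy $E_{j+1}\le C64^jE_j^2$. For $A$ below a threshold independent of $\rho\in\mathcal D$, induction gives $E_j\le128^{-j}E_0$. Hence $\sum_j16^jE_j\le CA$, and the bounds on $p$ and $p'$ persist.

The iteration therefore converges to a solution of (B.1) with $\|p\|_1\le CA$. Cauchy's estimates bound the derivatives of $p$ on the real line. Convergence is uniform in $A$, so $\lambda=\lambda_\nu(\rho,A)$ is continuous in $A$. Replacing $p(y)$ by $p(y+y_*)+y_*$, with $y_*=-\int_0^1p$, preserves (B.1) and makes the mean zero.

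**Expansion of $\lambda$.** Averaging (B.1) gives $\lambda=-A\int_0^1f'p+O(A^3)$. Only the Fourier modes $\pm\nu$ of $p$ enter this integral. Since $p(\cdot-\rho)-p=Af+O(A^2)$, these modes agree up to $O(A^2)$ with those of
$$\frac{A\cos(2\pi\nu y+\pi\nu\rho)}{2\sin\pi\nu\rho}.$$
Thus, uniformly in $\rho\in\mathcal D$,
$$\lambda_\nu(\rho,A)=-\frac{\pi\nu}2\cot(\pi\nu\rho)\,A^2+O(A^3).$$

**Matching.** By Steinhaus's theorem, the difference set of a set of positive measure contains a neighborhood of zero. So for small $\omega$ there are $\rho_1,\rho_2\in\mathcal D$ with $\rho_2-\rho_1=\omega^2$. We have
$$\lambda_2(\rho_2,A)-\lambda_1(\rho_1,A)=\frac\pi2\big(\cot\pi\rho_1-2\cot2\pi\rho_2\big)A^2+O(A^3).$$
The term in parentheses is at least $1-2\cot(2\pi/5)>1/3$. By continuity, the left side equals $\omega^2$ for some $A\in(0,C\omega]$. Then $\alpha=\rho_\nu-\lambda_\nu$ is the same for both $\nu$, and (B.1) becomes (4.1). ∎

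### B.2. Reduction to One Agent

In the next two proofs, we change the law of the agents' weights from model 1 to model 2 one agent at a time. Condition on all types and on the weights of the agents other than $i$. Row $i$ of the agreement table is then independent of the remaining entries, and the law of those entries does not change.

Let $\pi_j$ be the conditional probability that $j$ accepts $i$ at $j$'s highest payoff. All weights in the models compared below are at most $Ce^{-Z_j}$. Hence $\sum_j\pi_j\le CJ$ outside an event of probability $e^{-cn}$.

It therefore suffices to show that, when $\sum_j\pi_j\le CJ$, the two laws of row $i$ are within $Cn^{-2}$ in total variation. In the benchmark we apply this to the adjacency matrix in place of the table.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$.

### B.3. Proof of Lemma 4.2

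Let $m$ be the least even integer above $C_1\log n$, and let $\omega=c_1(\log n)^{-a-1}$. In the definition of $\psi_\nu$, multiply the ripple by $\chi(y-2\log n)$. Then $h''$ vanishes beyond $3\log n$, and $|h''/h'|\le Cm\omega$ everywhere. Given $C_1$, a small $c_1$ places both models in $\mathcal G_P(a)$. Moreover $\tau\asymp(\log n)^{-2a-3}$.

With probability tending to one, $\max_iZ_i\le\frac32\log n$, and then the cutoff affects no weight. We may therefore work with (4.3).

Let $F(z,s)$ be the law of row $i$ when the weights of $i$ are $e^{-z}c_q(s)$. Under model $\nu$, the row has law
$$\int\Lambda'(z)\,F(z,\nu mz)\,dz.\tag{B.2}$$

We bound $F$ for complex $z$. Represent the decisions of $i$ by independent exponential clocks of rate $\xi=e^{-z}/J$. Agent $i$ accepts $j$ at $q$ when the $j$th clock is at most $c_q(s)$. Let $\bar c$ be a constant bounding all $c_q(s)$. Record the $j$th clock if it is at most $\bar c$ and $j$ accepts $i$ at $j$'s highest payoff. Otherwise record a blank. The records are independent, with laws
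$$\pi_j\,\xi e^{-\xi t}\,1_{[0,\bar c]}(t)\,dt+\big(1-\pi_j+\pi_je^{-\bar c\xi}\big)\,\delta_{\rm blank}.$$
The row is obtained from the records by a Markov kernel that does not depend on $z$.

For $|\operatorname{Im}z|\le b<\pi/2$, the displayed measure has total variation norm at most
$$1+\pi_j\big(1-e^{-\bar c\operatorname{Re}\xi}\big)(\sec b-1)\le\exp\{\pi_j\bar c\,(\sec b-1)\operatorname{Re}\xi\}.$$
Take the product over $j$ and use $\sum_j\pi_j\le CJ$. For a small fixed $b>0$,
$$\|F(z,s)\|_{\ell^1}\le\exp\{\tfrac12\operatorname{Re}e^{-z}\}.$$
Since $|\Lambda'(z)|=|e^{-z}|\exp\{-\operatorname{Re}e^{-z}\}$, the analytic function $\Lambda'F$ decays at both ends of the strip. Its norm has integral at most $C$ along each horizontal line.

Expand $F(z,s)=\sum_{l\in\mathbb Z}F_l(z)e^{2\pi ils}$. The ordering of the $c_q(s)$ does not depend on $s$. Hence, for fixed $n$, $F$ is smooth in $s$ with derivatives bounded uniformly in real $z$, and we may integrate term by term in (B.2). Each $F_l$ is analytic and satisfies the same bound as $F$. Shifting the contour by $\pm ib$ gives
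$$\Big\|\int\Lambda'(z)F_l(z)e^{2\pi il\nu mz}dz\Big\|_{\ell^1}\le Ce^{-2\pi b|l|m}.$$
The term $l=0$ is the same in both models. The other terms sum to at most $Cn^{-2}$ if $C_1$ is large. ∎

### B.4. Proof of Lemma 4.3

Let $m$ be the least even integer above $n^\eta$. Put
$$\omega=n^{-\gamma/2-3\eta},\qquad y_0=\lceil\eta\log n\rceil,\qquad M=\lceil2/\eta\rceil+2 .$$
Then $\tau=\omega^2/m\asymp n^{-\gamma-7\eta}$.

**Step 1: construction.** Choose smooth functions $g_1,\dots,g_M$ supported in $[10,10.1]$ such that
$$\int g_l(y)e^{-(k+1)y}dy=1\{l=k\},\qquad 1\le k,l\le M .$$
This is possible because the exponentials are linearly independent. Let $g_0$ be smooth, supported in $[9.9,10.2]$, and equal to one on $[10,10.1]$.

Redefine $\psi_\nu(y_0+y)=y_0+y+r_\nu(y)$, where
$$r_2(y)=\chi(y-1)\frac{p_2(my)}m,$$
$$\begin{aligned}r_1(y)={}&\chi(y-1)\frac{p_1(my)}m+\tau\sum_{l=1}^Ms_l\,g_l(y)\\&+\frac\omega m\Big[g_0(y)\sin(my)+\sum_{l=1}^Ms_l'\,g_l(y+\beta_1)\cos\big(m(y+\beta_1)\big)\Big].\end{aligned}$$
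The vector $(s,s')\in\mathbb R^{2M}$ will be chosen bounded in $n$. The models are again defined by (4.2).

We have $|r_\nu|\le C\omega/m$, $|r_\nu'|\le C\omega$ and $|r_\nu''|\le Cm\omega$. Also $r_\nu=0$ on $[11,\infty)$. Because $m\omega=o(e^{-\gamma(\log J+y_0)})$, both models lie in $\mathcal G_E(\gamma)$.

**Step 2: reduction to moments.** Condition on the set $\mathcal A$ of agents who accept $i$. Row $i$ is then the state, at time $V_i$, of a Markov chain with total jump rate at most $|\mathcal A|/J$. So the probability of any event for the row is a function $F(V_i)$ with
$$|F^{(j)}|\le\mathbb E(2|\mathcal A|/J)^j\le C_j .$$
For each type, we must compare $\mathbb EF(V_i)$ across the two models. Write $Z_i=y_0+z$, and split the expectation using the factors $\chi(z+1)$ and $1-\chi(z+1)$.

The first part involves only $z\le0$, where (4.3) holds. For type 2 it is identical in the two models. For type 1 it equals $\int f(z,\nu mz)\,dz$, where
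$$f(z,t)=\chi(z+1)\,\Lambda'(y_0+z)\,F\big(e^{-y_0-z}c_{(1,0)}(t)\big).$$
This function is smooth, periodic in $t$, and satisfies $\sup_t\int|\partial_z^Mf|\,dz\le C$. Expand it in a Fourier series in $t$ and integrate by parts $M$ times in $z$. The constant mode is the same in both models. The other modes contribute $O(m^{-M})=O(n^{-2})$.

In the second part, $V_i\le Ce^{-y_0}$. Replacing $F$ by its Taylor polynomial of degree $M$ at zero therefore costs $O(n^{-2})$. The constant term is the same in both models. Put
$$B(z)=(1-\chi(z+1))\,e^{-z}\exp(-e^{-y_0-z}).$$
After the substitution $z=y+r(y)$, the term of degree $k$ is a common multiple of
$$T_k(r,u)=\int B(y+r(y))\,(1+r'(y))\,e^{-k(y-u+r(y-u))}\,dy,$$
with $u=\beta_\nu$ for type 1 and $u=1$ for type 2. It suffices to choose $(s,s')$ so that
$$T_k(r_1,\beta_1)=T_k(r_2,\beta_2),\qquad T_k(r_1,1)=T_k(r_2,1),\qquad k=1,\dots,M.\tag{B.3}$$

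**Step 3: solving (B.3).** Note that $(\omega/m)^2=\tau/m=o(\tau)$. We have
$$B(y+r)(1+r')=B+(Br)'+\tfrac12B'\,(r^2)'+O(\tau/m),$$
and all terms vanish for $y<-2$. Expand $e^{-kr(y-u)}$ and integrate the second and third terms by parts. This gives
$$T_k(r,u)=e^{ku}\int B(y)e^{-ky}\Big[1+k\big(r(y)-r(y-u)\big)-k\,r'(y)\,r(y-u)\Big]dy+o(\tau).\tag{B.4}$$

The contributions to (B.4) are as follows.

- The oscillating terms have mean zero. By repeated integration by parts, their linear contributions are $O(m^{-j})$ for every $j$, and hence $o(\tau)$.
- The quadratic contributions of the terms involving $p_\nu$ are $O(\tau)$. So is the effect of replacing $\beta_2$ by $\beta_1$. Neither depends on $(s,s')$.
- The terms involving $p_\nu$ are supported in $y\le2$, so they do not interact with the added terms.
- On $y\ge8$ we have $B(y)=e^{-y}(1+o(1))$. So $\tau\sum_ls_lg_l$ contributes $\tau ke^{ku}(1-e^{-(k+1)u})s_k+o(\tau)$.
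- For $u=1$, the added terms contribute nothing to $r'(y)r(y-u)$, because the supports are disjoint.
- For $u=\beta_1$, the supports overlap only on $[10,10.1]$. There the product is $\tau\sum_ls_l'g_l(y)\cos^2(my)+o(\tau)$, which contributes $-\frac12\tau ke^{ku}s_k'+o(\tau)$.

Divided by $\tau$, the two differences in (B.3) are therefore
$$ke^{3k/2}\big[(1-e^{-3(k+1)/2})s_k-\tfrac12s_k'\big]+b_{n,k}+o(1)$$
and
$$ke^{k}(1-e^{-(k+1)})s_k+b_{n,k}'+o(1).$$
The numbers $b_{n,k},b'_{n,k}$ are bounded and do not depend on $(s,s')$. The remainders are continuous in $(s,s')$ and tend to zero uniformly on bounded sets.

The linear part is a fixed invertible map $\mathcal T$ of $\mathbb R^{2M}$. Thus (B.3) has the form $(s,s')=-\mathcal T^{-1}(b_n+o(1))$. For large $n$, the right side maps a fixed large ball continuously into itself. Brouwer's fixed-point theorem gives an exact solution in that ball. ∎

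## Appendix C. Proofs for Section 5

For $G\in\mathcal G_E(\gamma)$, put $\delta=J^{-\gamma}$ and $g(z)=H(z)-z$, and write $v=e^{-z}$. Integrating the envelope, and using the tangent-line modification, gives
$$|g'(z)|\le C\delta\min\{1+v,\ \log^2n\}\qquad\text{for all }z.\tag{C.1}$$

### C.1. Proof of Proposition 5.1

This distribution belongs to $\mathcal G_E(\gamma)$ with $K=1$. For $z\ge-2\log\log n$,
$$g(z)=-\frac{\delta\,(e^{-\gamma z}-1+\gamma z)}{1+\gamma\delta}.$$
We have $\varphi_u(z)=z-u+g(z)-g(\varphi_u(z))$. For $u=\vartheta_x$ and $z\ge3-2\log\log n$, (C.1) therefore gives
$$\varphi_u(z)=z-u+\delta\big[(e^{\gamma u}-1)v^\gamma-\gamma u\big]+O\big(\delta^2(1+v)^2\big).$$
Smaller values of $z$ contribute less than any power of $1/n$ to $\mu_x$. Since $\delta^2=o(n^{-1/2})$,
$$\mu_x=e^{\theta_x}\Big(1-\delta\big[(e^{\gamma\theta_x}-1)\Gamma(2+\gamma)-\gamma\theta_x\big]\Big)+O(n^{-1/2}).$$
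The term in square brackets is positive because $\Gamma(2+\gamma)>1$. By Lemma 3.1, the average degree is $(\mu_1+\mu_2)^2/4+O_P(n^{-1/2})$. The claim follows since $\gamma<1$. ∎

### C.2. Proof of Theorem 5.1

**Part (a).** By (C.1), $\mu_x=e^{\vartheta_x}+O(\delta)$. Since $n^{-1/2}=O(\delta)$, Lemma 3.1 gives $t_x=\vartheta_x+O_P(\delta)$.

The following calculation is deterministic and uniform over $t$ with $|t-\vartheta|\le C\delta$. From $\Phi_x(z)=z+\vartheta_x+g(z)-g(\Phi_x(z))$ and (C.1),
$$\Phi_x(z)-z-t_x=\vartheta_x-t_x+g(z)-g(z+t_x)+O\big(\delta^2(1+v)^2\big).$$
The left side is $O(\delta(1+v))$, and it is also $o(1)$ uniformly in $z$. Between $z+t_x$ and $\Phi_x(z)$, we thus have $|\Lambda''|\le C(1+v)e^{o(1)v}\Lambda'(z+t_x)$. Taylor's formula and (3.2) give
$$\frac{S_x(v)-\Lambda(z+t_x)}{\Lambda'(z+t_x)}=\vartheta_x-t_x+g(z)-g(z+t_x)+O(\delta^2e^{v/2}).\tag{C.2}$$

Use the density $k(z)=v^2e^{-v}$ in (3.3), so that
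$$w_x(z)=v^2\int_1^{e^{t_{x'}}}se^{-sv}\,ds\le Cv^2e^{-v}.$$
Let $I_x$ be the integral of the left side of (C.2) against $w_x(z)\,dz$. By (3.3), the terms in $g$ cancel from the difference, leaving
$$I_1-I_2=t_2\vartheta_1-t_1\vartheta_2+O(\delta^2).$$
Since $\beta-t_1/t_2=(t_2\vartheta_1-t_1\vartheta_2)/(t_2\vartheta_2)$ and the numerator is $O(\delta)$,
$$\beta=\frac{t_1}{t_2}+\frac{I_1-I_2}{t_2^2}+O(\delta^2).$$

To evaluate $I_x$, change variables from $z$ to $v$ and use
$$\Lambda'(z+t)=ve^{-t}\exp(-ve^{-t}),\qquad\int_0^\infty S_x(v)e^{-sv}dv=\frac{1-M_x(s)}s .$$
The result is the expression for $\hat I_x$ in (5.1), with $M_x$ in place of $\hat M_x$.

The arguments $s-e^{-t_x}$ lie in $[1/3,\,2\mu-1/3]$, because $t_x\ge1/2-o(1)$ and $2\mu=e^{t_1}+e^{t_2}+o(1)$. Lemma 3.1 then gives $\hat I_x-I_x=O_P(n^{-1/2})$. Finally, $\delta^2\asymp n^{-\gamma}$.

**Part (b).** We use Le Cam's two-point bound. Suppose two models have ratios $\tau$ apart and data distributions at total variation distance $d$. Then every estimator errs by at least $\tau/2$ with probability at least $(1-d)/2$ under one of them. Since $\eta$ is arbitrary, Lemma 4.3 gives the claim for $\gamma<1/2$.

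For the root-$n$ bound, take Gumbel shocks, so that $V_i=e^{\vartheta_{x_i}}W_i$. Changing $\theta_1$ by $c/\sqrt n$ changes the law of $(x_i,V_i)_{i\le n}$ by $O(c^2)$ in Kullback–Leibler divergence. The data are generated from these variables by a kernel that does not depend on $\theta$. For small $c$, Pinsker's inequality gives $d\le1/2$. ∎

### C.3. Proof of Theorem 5.2

Part (a) follows from Lemma 4.2 and the two-point bound.

For part (b), fix for each $n$ a countable list of models in $\Theta\times\mathcal G_P(a)$. Choose it so that the pairs $(M_1,M_2)$ are dense among those of the class, in the supremum norm on $|s-1|\le1/2$. Let $\hat\beta$ be the payoff ratio of the first listed model within $\frac12n^{-1/4}$ of $(\hat M_1,\hat M_2)$. If there is none, let $\hat\beta=1$.

Since $\mu\ge1$, this disc is contained in the one in Lemma 3.1. Hence, with probability tending to one uniformly, the true pair is within $\frac14n^{-1/4}$ of the empirical pair. On that event a listed model is selected, and it is within $n^{-1/4}$ of the truth. Lemma 3.2 gives $|\hat\beta-\beta|\le C(\log n)^{-2a-3}$. ∎
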